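# A short proof of the finite enclosure theorem for the modified constraint-like method in biobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernández and Tóth showed that their modified constraint-like method encloses the efficient set of a biobjective problem in finitely many steps, provided that the efficient and nondominated sets are bounded and the first objective has a positive minimum. We replace their case analysis by one induction: an efficient point that has not yet been enclosed is feasible for the next subproblem. Under the same hypotheses, the argument gives a logarithmic bound on the number of subproblems needed. These hypotheses do not force the method's own stopping test to be met. That test is met if the first objective is also bounded above on the feasible set, and otherwise a bound on the nondominated set supplies a valid test.

**Keywords:** Nonlinear biobjective optimization, Efficient set, Outer approximation, Constraint method, Region of $\delta$-optimality

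## 1. Introduction

A decision judged by two conflicting criteria seldom has one best answer, and the decision-maker would like to see all the reasonable compromises. The book [9] covers the general theory, and [13] surveys ways of approximating these compromises. We consider the problem

$$
\begin{aligned}\min\quad&\{f_1(x),f_2(x)\}\\ \text{s.t.}\quad&x\in S\subseteq\mathbb R^n\end{aligned}\tag{1}
$$

with $S$ nonempty and $f_1,f_2$ real-valued. No convexity or continuity is assumed.

*Definition 1.* A point $x\in S$ is *efficient* if no $y\in S$ is at least as good in both objectives and better in one. These points form the *efficient set* $S_E$, whose image under $(f_1,f_2)$ is the *nondominated set* $Z_N$.

*Definition 2.* A point $x\in S$ is *weakly efficient* if every $y\in S$ with $f_1(y)<f_1(x)$ satisfies $f_2(x)\le f_2(y)$.

Efficient points are weakly efficient.

The classical constraint method [6] finds solutions one at a time, by minimizing $f_1$ under an upper bound on $f_2$. Fernández and Tóth [4] proposed to keep all the nearly optimal points of each such problem, so as to build a superset of $S_E$. They gave a constraint-like method (CLM) and a modified version (MCLM). Branch-and-bound methods for related approximation tasks can be found in [3, 5, 10].

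The main result of [4] is its Theorem 5.¹ It states that if $S_E$ and $Z_N$ are bounded and $\min_S f_1>0$, then MCLM obtains all of $S_E$ in finitely many steps. The only proof known to us is the original one. It uses a characterization of efficiency to represent an efficient point as the solution of an auxiliary constraint problem. It then locates that solution among the subproblems by distinguishing five cases.

We follow a fixed efficient point through the run of the method instead. At each step it is either enclosed or passed on to the next subproblem, and it cannot be passed on forever. No characterization of efficiency, auxiliary problem or case distinction is needed, and no result of [4] is used.

The ingredients have precedents. The dominance comparison in Lemma 1 is the one made in Subcase B.2 of the original proof. Keeping all undiscovered solutions inside a shrinking search region is a standard principle in discrete multiobjective optimization; see Chalmet et al. [1] and Klamroth et al. [8]. Counting intervals of geometrically growing length is the device of Papadimitriou and Yannakakis [11]. It is also used in the work on small approximate Pareto sets [2, 7], where the output is a finite set of approximating solutions rather than a superset of $S_E$. Our contribution is to see that the search region principle turns this one comparison into the whole enclosure argument.

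Two points in [4] need correction. First, its hypotheses ensure that $S_E$ is enclosed after finitely many steps, but not that a subproblem eventually becomes infeasible, which is the stopping test of MCLM. Second, its companion theorem on CLM can fail when $f_1$ takes negative values. We give a counterexample and a corrected statement for each.

Section 2 fixes the notation. The proof is in Subsection 3.1, and the rest of Section 3 deals with stopping, with CLM and with the bound obtained. Section 4 concludes.

¹ Numbers of statements and formulae in [4] refer to the manuscript dated November 14, 2006.

## 2. Preliminaries

### 2.1. Regions of $\delta$-optimality

Fix $\delta>0$. Both methods solve problems of the form $\min\{f_1(x):x\in Y^{(i)}\}$, $i=0,1,\dots$, where $Y^{(0)}=S$ and $Y^{(i)}\subseteq S$. A *step* is the treatment of one such problem. As in [4], each feasible problem is taken to have an optimal solution $\hat x^{(i)}$. We write

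$$
v_i=f_1(\hat x^{(i)}),\qquad t_i=v_i+\delta|v_i|,\qquad R_\delta^{(i)}=\{x\in Y^{(i)}:f_1(x)\le t_i\}.
$$

The set $R_\delta^{(i)}$ is the *region of $\delta$-optimality* of the problem.

Each step calls a procedure, such as that of Plastria [12], which returns two finite lists of sets, $LIR_\delta^{(i)}$ and $LOR_\delta^{(i)}$. Let $OR_\delta^{(i)}$ be the union of the sets in both lists. We need only the following part of the specification of the procedure:

$$
R_\delta^{(i)}\subseteq OR_\delta^{(i)},\qquad Q\cap Y^{(i)}\subseteq R_\delta^{(i)}\quad\text{for all }Q\in LIR_\delta^{(i)}.\tag{2}
$$

### 2.2. The bound on the second objective

Let $\overline F_2(Q)$ be any upper bound of $f_2$ on $Q$. After step $i$ the methods compute

$$
u_i=\min\{\overline F_2(Q):Q\in\mathcal L^{(i)}\},\qquad \min\emptyset=+\infty,
$$

where $\mathcal L^{(i)}$ is either of the lists

$$
\{Q\in LIR_\delta^{(i)}\cup LOR_\delta^{(i)}:Q\cap R_\delta^{(i)}\ne\emptyset\},\qquad
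\{Q\in LIR_\delta^{(i)}:Q\cap Y^{(i)}\ne\emptyset\}.
$$

These are the choices in formulae (4), (7) and (5), (8) of [4], respectively.² For both of them, *every $Q\in\mathcal L^{(i)}$ meets $R_\delta^{(i)}$*. This holds by definition for the first list and by (2) for the second.

² We take $Y^{(i)}$ in the second list to be the feasible set of the current problem. The notation of [4] also allows one to omit from it the lower bound on $f_1$ introduced below. This makes no difference: a point $y$ violating that bound has $f_1(y)<v_i\le t_i$, and Lemma 1 needs only a point $y\in Q\cap S$ with $f_1(y)\le t_i$.

## 3. The constraint-like method

### 3.1. The modified method

**Modified constraint-like method (MCLM) [4]**

1. Set $i\leftarrow0$, $f_2^{(0)}\leftarrow+\infty$ and $Y^{(0)}\leftarrow S$.
2. While $Y^{(i)}\ne\emptyset$:
   - a) Minimize $f_1$ on $Y^{(i)}$ and compute $t_i$, $OR_\delta^{(i)}$ and $u_i$.
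   - b) Set $f_2^{(i+1)}\leftarrow\min\{f_2^{(i)},u_i\}$ and $Y^{(i+1)}\leftarrow\{x\in S:f_2(x)\le f_2^{(i+1)},\ f_1(x)\ge t_i\}$.
   - c) Set $i\leftarrow i+1$.
3. Return the union of the sets $OR_\delta^{(j)}$ computed.

*Lemma 1.* If $x\in Y^{(i)}\setminus R_\delta^{(i)}$ is weakly efficient, then $f_1(x)>t_i$ and $f_2(x)\le u_i$.

*Proof.* The first inequality holds by the definition of $R_\delta^{(i)}$. Each $Q\in\mathcal L^{(i)}$ contains a point $y\in R_\delta^{(i)}$. Since $f_1(y)\le t_i<f_1(x)$, weak efficiency gives $f_2(x)\le f_2(y)\le\overline F_2(Q)$. ∎

The next statement contains Theorem 5 of [4], because a suitable $M$ exists whenever $Z_N$ is bounded. Boundedness of $S_E$ is not needed.

*Theorem 1.* Suppose that $v_0=f_1(\hat x^{(0)})>0$ and that $f_1\le M$ on $S_E$, where $M\in\mathbb R$. Let $N$ be a positive integer with $(1+\delta)^Nv_0\ge M$. Then every efficient point lies in one of the sets $OR_\delta^{(i)}$, $i<N$, computed by MCLM.

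*Proof.* Since $\hat x^{(i+1)}\in Y^{(i+1)}$, we have $v_{i+1}\ge t_i$. As $v_0>0$, it follows that at every step

$$
t_i=(1+\delta)v_i\ge(1+\delta)^{i+1}v_0.\tag{3}
$$

Let $x$ be efficient; then $x\in Y^{(0)}$. Whenever $x\in Y^{(i)}$, this set is nonempty, so step $i$ is carried out, and Lemma 1 gives

$$
x\notin R_\delta^{(i)}\quad\Longrightarrow\quad f_1(x)>t_i\ \text{ and }\ x\in Y^{(i+1)}.\tag{4}
$$

If $x$ lay in no computed region $R_\delta^{(i)}$ with $i<N$, applying (4) for $i=0,\dots,N-1$ would give $f_1(x)>t_{N-1}\ge(1+\delta)^Nv_0\ge M$, which is impossible. Hence $x\in R_\delta^{(i)}\subseteq OR_\delta^{(i)}$ for some $i<N$. ∎

### 3.2. When the method stops

The count at the end of the original proof bounds the number of steps needed to sweep $Z_N$, although it is presented as showing that MCLM stops. Under the stated hypotheses alone, the loop need not end.

*Example 1.* Let $S=[1,\infty)$, $f_1(x)=x$ and $f_2(x)=0$. Then $S_E=\{1\}$, $Z_N=\{(1,0)\}$ and $v_0=1$, so the hypotheses of [4, Theorem 5] hold. Every $u_i$ is nonnegative, whence $Y^{(i)}=[(1+\delta)^i,\infty)$ for all $i$. The first step encloses $S_E$, but no subproblem is ever infeasible.

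The following result says exactly when the loop ends, and how to end it in general.

*Corollary 1.* Assume the hypotheses of Theorem 1.

- (a) MCLM stops if and only if $f_1$ is bounded above on one of the sets $Y^{(k)}$ it generates, the empty set included. In particular, it stops if $f_1$ is bounded above on $S$.
- (b) If MCLM is also told to stop after any step with $t_i\ge M$, then it stops after at most $N$ steps.

In both cases, when the method stops its output contains $S_E$.

*Proof.* (a) If the method stops, the last set $Y^{(k)}$ is empty. Conversely, let $f_1\le K$ on $Y^{(k)}$. The sets $Y^{(i)}$ are nested, because $t_i$ increases and $f_2^{(i)}$ does not. So $v_i\le K$ at every step $i\ge k$, and (3) allows only finitely many such steps. The output contains $S_E$ by Theorem 1.

(b) By (3), the added test is met at step $N-1$ at the latest. If the method stops at an empty $Y^{(k)}$, Theorem 1 applies. If it stops because $t_i\ge M$, then by (4) an efficient point outside the output would satisfy $f_1(x)>t_i\ge M$, which is impossible. ∎

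The last condition in (a) holds in the interval setting of [4, Section 4], where $S$ lies in a box on which $f_1$ has an inclusion function. The implementation described there also computes a bound $M$, from the nadir point.

### 3.3. Using two types of constraint problems

Lemma 1 also handles CLM. That method works with the problems

$$
\begin{aligned}
(P_i)\qquad&\min\{f_1(x):x\in S,\ f_2(x)\le f_2^{(i)}\},\\
(\check P_{i+j})\qquad&\min\{f_1(x):x\in S,\ f_2(x)\le f_2^{(i)},\ f_1(x)\ge v_i+j\delta|v_i|\},\quad j\ge1.
\end{aligned}
$$

It starts from $(P_0)$, with $f_2^{(0)}=+\infty$. Suppose that step $k=i+j$ has treated $(P_i)$, if $j=0$, or $(\check P_{i+j})$, if $j\ge1$. If the bound has decreased, that is, if $u_k<f_2^{(i)}$, the next problem is $(P_{k+1})$ with $f_2^{(k+1)}=u_k$. Otherwise it is $(\check P_{i+j+1})$. At the first infeasible problem, the method stops and returns the union of the sets $OR_\delta^{(k)}$ computed.

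*Theorem 2.* Suppose that $v_0\ge0$. If CLM stops, its output contains every weakly efficient point, and hence $S_E$.

*Proof.* Let $x\in Y^{(k)}\setminus R_\delta^{(k)}$ be weakly efficient, with $k=i+j$ as above. We have $v_i\ge v_0\ge0$ and $v_k\ge v_i+j\delta v_i\ge v_i$. Lemma 1 therefore gives

$$
f_2(x)\le u_k,\qquad f_1(x)>v_k+\delta v_k\ge v_i+(j+1)\delta v_i .
$$

Since also $f_2(x)\le f_2^{(i)}$, the point $x$ is feasible for both candidates for the next problem. Thus a weakly efficient point outside all the regions would be feasible at every step, and CLM would not stop. ∎

Theorem 4 of [4] asserts this for $S_E$ with no sign condition. However, Subcase B.1 of its proof uses $|v_{i+j}|\ge|v_i|$, and the condition cannot simply be dropped.

*Example 2.* Let $S=[-8,-1]$, $f_1(x)=x$, $f_2(x)=\min\{2,-x\}$ and $\delta=1/2$. Let the procedure return each region exactly, as a single set $Q$ in the inner list, with $\overline F_2(Q)=\max_Qf_2$.

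Problems $(P_0)$ and $(P_1)$ both have the region $[-8,-4]$, and $u_0=u_1=2$. The bound has not decreased, so CLM turns to $(\check P_2)$, which has the constraint $x\ge-4$. Its region is $[-4,-2]$, and $u_2=2$. Problem $(\check P_3)$ requires $x\ge0$ and is infeasible. The output is $[-8,-2]$, which misses the efficient points in $(-2,-1]$.

### 3.4. Additional remarks

*Remark 1.* For $M\ge v_0>0$, the least $N$ allowed in Theorem 1 is

$$
N=\max\left\{1,\left\lceil\frac{\log(M/v_0)}{\log(1+\delta)}\right\rceil\right\}.
$$

If $\hat y$ minimizes $f_2$ on $S$, one may take $M=f_1(\hat y)$, since $\hat y$ dominates every feasible point with a larger value of $f_1$. The count given in [4] is $(f_1(\hat y)-v_0)/(\delta v_0)$. Rounded up to a positive integer, it is an admissible $N$, because $(1+\delta)^N\ge1+N\delta$.

*Remark 2.* The logarithmic count is attained. Take $S=[1,M]$, $f_1(x)=x$ and $f_2(x)=-x$, and let the regions be returned exactly. All feasible points are efficient. Since $u_i\ge-t_i$, the constraint on $f_2$ is redundant, and $R_\delta^{(i)}=S\cap[(1+\delta)^i,(1+\delta)^{i+1}]$. The point $M$ is thus first enclosed at the least $i$ with $(1+\delta)^{i+1}\ge M$.

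*Remark 3.* The proof of Theorem 1 uses the feasibility of $\hat x^{(i)}$, but never its optimality. The theorem therefore remains true for inexact minimizers, provided that they are feasible, that $v_i$, $t_i$ and $R_\delta^{(i)}$ are defined from them, and that (2) holds for these regions.

## 4. Conclusions and future research

When $f_1$ has a positive minimum and is bounded above on $S_E$, MCLM encloses $S_E$ in finitely many steps for two reasons. An efficient point stays feasible until it is enclosed, and the lower bound on $f_1$ grows geometrically. The first reason also proves the result for CLM when $f_1\ge0$ on $S$. Stopping requires either a further boundedness condition or the added test of Corollary 1.

The extension to more objectives, proposed in [4], remains of interest. The comparison in Lemma 1 would then give a disjunction of bounds on the other objectives, and the representations of the search region in [8] may help to handle it efficiently.
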